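\documentclass[aps,prx,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ethr}{\epsilon_{\rm th}}
\newcommand{\egs}{\epsilon_{\rm gs}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Quenched Complexity of Energy Barriers without the Replica Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
We prove the formula of Ros, Biroli and Cammarota for the typical number of stationary points at given overlap with a minimum of the spherical $p$-spin model, together with their description of the Hessian of these points. The proof covers every $p\ge3$, every overlap and every energy up to the threshold. It needs only the first moment of the number of points. We plant one stationary point in the landscape and show that this changes the law of the couplings by a negligible relative entropy per spin. Two Gaussian integrations by parts reduce this fact to an elementary inequality in one variable.
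\end{abstract}

\maketitle

\noindent
A glassy system at low temperature spends most of its time near a local minimum of its energy, and leaves it through nearby saddles. The number, height and distance of these saddles are therefore basic data for any theory of activated dynamics. The Kac-Rice formula gives their average number. The relevant quantity is the typical number, which can be exponentially smaller \cite{KD}.

For the spherical $p$-spin model, the average number of stationary points of given energy was obtained in \cite{CS,ABC}, and Subag showed by a second moment calculation that it is typical below the threshold \cite{Subag}. The average number at fixed overlap with a given minimum was studied in \cite{CGP}. Ros, Biroli and Cammarota \cite{RBC} found that this constrained average is also typical, and determined when the points it counts are index-one saddles. Their derivation computes the joint law of gradients and Hessians at $n+1$ points, inverts a $5\times5$ matrix depending on $n$, and continues the result to $n\to0$ within an ansatz for the overlaps. Later work on triplets of stationary points builds on it \cite{PRR}. The closest rigorous results are second moment arguments for mixed models near the ground state \cite{BSZ,HS}, reviewed in \cite{Review}. We know of no earlier proof of the result of \cite{RBC}.

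In this work we give such a proof. It involves no higher moments, no continuation and no ansatz, and the only matrices to be inverted are $2\times2$.

We use the normalization of \cite{RBC}. The rescaled energy $h$ is the centered Gaussian homogeneous polynomial on $\mathbb R^N$ with
\begin{equation}
\E\,h(\sigma)h(\sigma')=(\sigma\cdot\sigma')^p ,
\end{equation}
restricted to the unit sphere. The energy density is $h/\sqrt{2N}$, and $\cH$ is the Riemannian Hessian. The threshold is $\ethr=-\sqrt{2(p-1)/p}$, and $\egs$ is the ground-state energy density. Let $\PP_0$ be the law of $h$ conditioned on a fixed $\sigma^0$ being stationary with energy density $\epsilon_0$. Let $\cN$ be the number of stationary points with overlap $\sigma\cdot\sigma^0$ within $\delta$ of $q$ and energy density within $\delta$ of $\epsilon$. With
\begin{equation*}
A=(p-1)(1-q^2),\qquad B=1-q^{2p-2},\qquad Y=B^2-A^2q^{2p-4},\qquad \tilde z=\sqrt{\epsilon^2-\ethr^2},
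\end{equation*}
the complexity found in \cite{RBC} is
\begin{equation}\label{eq:Sigma}
\Sigma=\frac12\log\Big(\frac p2(\tilde z-\epsilon)^2\Big)+\frac{p(\epsilon^2+\epsilon\tilde z)}{2(p-1)}+\frac12\log\frac{1-q^2}{B}-\big(\epsilon_0^2U_0+\epsilon_0\epsilon\,U+\epsilon^2U_1\big),
\end{equation}
where, after cancelling a common factor $q^4$,
\begin{equation*}
U_0=\frac{q^{2p-2}(A+B)}{Y},\qquad U=-\frac{2q^p(B+Aq^{2p-4})}{Y},\qquad U_1=1+U_0 .
\end{equation*}
The Hessian is described by $s=\sqrt{p(p-1)}$ and
\begin{equation}\label{eq:mu}
\Delta^2=s^2\Big(1-\frac{Aq^{2p-4}}B\Big),\qquad
\mu=\sqrt2\,pAq^{p-2}\,\frac{(B-Aq^{2p-4})\epsilon_0-q^{p-2}(A-B)\epsilon}{Y}.
\end{equation}

\medskip\noindent
{\bf Theorem.} {\it Let $p\ge3$, $|q|<1$ and $\epsilon,\epsilon_0\le\ethr$. For every $\eta>0$ and every small enough $\delta>0$ there is $c>0$ such that, for large $N$, the following holds with $\PP_0$-probability at least $1-e^{-cN}$.

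(i) If $\Sigma>0$, then $|N^{-1}\log\cN-\Sigma|\le\eta$. If $\Sigma=0$, then $\cN\le e^{\eta N}$. If $\Sigma<0$, then $\cN=0$.

(ii) If $\Sigma>0$, then at all but a fraction $e^{-cN}$ of the counted points the matrix $\cH/\sqrt N$ has the following spectrum, up to errors $\eta$. The bulk is a semicircle of center $-\sqrt2p\epsilon$ and radius $2s$. If $\mu\ge\Delta^2/s-2s$, no eigenvalue lies below it. Otherwise exactly one does, at
\begin{equation}\label{eq:lambda}
\lambda_0=\mu+\frac{2\Delta^2}{\mu-\sqrt{\mu^2-4(s^2-\Delta^2)}}-\sqrt2p\epsilon ,
\end{equation}
and its eigenvector has a projection of order one on the direction of $\sigma^0$.

For $\egs\le\epsilon_0\le\ethr$, the same conclusions hold with probability tending to one when $h$ is not conditioned and $\sigma^0$ is drawn uniformly among its minima with energy density in a small enough window around $\epsilon_0$.}

\medskip\noindent
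Equations \eqref{eq:Sigma} and \eqref{eq:lambda} are Eqs.~(3) and (4) of \cite{RBC}. The proof also shows that the quenched complexity $N^{-1}\E_0\log\max(1,\cN)$ tends to $\max(\Sigma,0)$ as $N\to\infty$ and then $\delta\to0$. The truncation is there because $\cN$ can vanish. Below the threshold, the typical points are index-one saddles when $\lambda_0<0$, and minima when $\lambda_0$ is positive or absent.

The difficulty lies in the lower bound on $\cN$, which we obtain in three steps. First, conditioning on one more stationary point $\sigma$ at overlap $q$ weights each landscape by its number of such points. In this \emph{planted} landscape the count is therefore automatically as large as the annealed one, at the exponential scale. Second, once the position of $\sigma$ is forgotten and the conditioning is slightly softened, the planted law has arbitrarily small relative entropy per spin with respect to $\PP_0$. By Gaussian concentration, a typical landscape is then a small perturbation of a planted one. Third, stationary points whose Hessian has a gap at zero survive small perturbations.

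Several ingredients are borrowed. The reduction to a mixed model on a band is due to Subag \cite{SubagGibbs}. Comparing planted and unplanted laws is a standard idea in random constraint satisfaction \cite{ACO,CKPZ}. Our entropy bound adapts Mourrat's Hamilton-Jacobi method for spiked tensors \cite{Mourrat}, in particular its use of contact points; here the planting changes the covariance of the couplings as well as their mean. Concentration is used to upgrade subexponential probabilities in \cite{BSZ,HS}, and the stability of well-conditioned stationary points is exploited in \cite{HS2}.

In conclusion, the number and the index of the typical stationary points around a minimum follow from a first moment and from the sign of one explicit function. The barrier curves drawn in \cite{RBC} are computed from Eqs.~\eqref{eq:Sigma} and \eqref{eq:lambda}, and so describe typical landscapes. The entropy bound uses very little about the model. It would be interesting to apply it to triplets of points and to mixed models, where quenched and annealed complexities are predicted to differ \cite{PRR,KD}.

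\section*{Supplemental Material}

\noindent
This Supplemental Material contains the complete proof. Sections~\ref{sec:KR} and \ref{sec:Hess} compute the first moment and the Hessian. Section~\ref{sec:sign} proves the inequality in one variable, and Sec.~\ref{sec:entropy} the entropy bound. Section~\ref{sec:end} assembles them. We use freely the Gaussian Poincar\'e and concentration inequalities, and the convergence of the GOE spectrum and of its edges \cite{AGZ}. Other external results are stated where they are needed.

\subsection{Kac-Rice formula at fixed overlap}\label{sec:KR}

\noindent
Let $\sigma_\perp\in\mathbb R^{N-1}$ be the component of $\sigma$ orthogonal to $\sigma^0$. The binomial expansion of the covariance splits $h$ into independent parts of degree $j=0,\dots,p$ in $\sigma_\perp$. The conditioning fixes the first two. Thus, under $\PP_0$,
\begin{equation}\label{eq:expand}
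h(\sigma)=\sqrt{2N}\epsilon_0(\sigma\cdot\sigma^0)^p+\sum_{j=2}^p\binom pj^{1/2}(\sigma\cdot\sigma^0)^{p-j}\,J_j\cdot\sigma_\perp^{\otimes j},
\end{equation}
where $J=(J_2,\dots,J_p)$ is a standard Gaussian vector. We identify $\PP_0$ with the law of $J$.

Fix $0<|q|<1$ and write $\sigma=q\sigma^0+\sqrt{1-q^2}\,x$ with $|x|=1$. Set $K=p(1-q^2)B$. The sum in \eqref{eq:expand} equals $\sqrt K\,H(x)$, where
\begin{equation*}
H(x)=J\cdot\Phi(x),\qquad \Phi(x)=(\gamma_jx^{\otimes j})_{j=2}^p,\qquad \gamma_j=K^{-1/2}\binom pj^{1/2}q^{p-j}(1-q^2)^{j/2}.
\end{equation*}
The covariance of $H$ is $\xi(x\cdot x')$, with $\xi(r)=\sum_j\gamma_j^2r^j$. We put
\begin{equation}\label{eq:rho}
\rho(r)=\xi'(r)=\frac{\zeta^{p-1}-q^{2p-2}}{B},\qquad \zeta=q^2+(1-q^2)r,\qquad X=\rho'(1)=\frac AB ,
\end{equation}
so that $\rho(0)=0$ and $\rho(1)=1$.

By homogeneity, $\sigma$ is stationary with energy density $\epsilon$ if and only if $\nabla h(\sigma)=\sqrt{2N}p\epsilon\,\sigma$. Equivalently,
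\begin{equation}\label{eq:cond}
H(x)=\sqrt NE,\quad \nabla H(x)=\sqrt NR\,x,\qquad E=\sqrt{2/K}\,(\epsilon-q^p\epsilon_0),\quad R=\sqrt{2/K}\,p(1-q^2)\epsilon .
\end{equation}
Note that $R^2=4X\epsilon^2/\ethr^2$. Let $T_xv$ be the derivative of $\Phi$ at $x$ along the part of $v$ orthogonal to $x$. Since $\rho(1)=1$, $T_x$ is an isometry on $x^\perp$. The tangential gradient of $H$ is $T_x^*J$. It is independent of the pair $(H,\,x\cdot\nabla H)$, whose covariance is the invertible matrix in
\begin{equation}\label{eq:ab}
\begin{pmatrix}\xi(1)&1\\1&1+X\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}=\begin{pmatrix}E\\R\end{pmatrix}.
\end{equation}
This equation defines $a$ and $b$. We set
\begin{equation*}
c_j=(a+bj)\gamma_j,\qquad \mathbf c_x=(c_jx^{\otimes j})_j,\qquad C(r)=\sum_jc_j^2r^j,\qquad R(r)=\sum_jjc_j\gamma_jr^{j-1},
\end{equation*}
so that $R(1)=R$ and $T_x^*\mathbf c_x=0$. Conditionally on \eqref{eq:cond},
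\begin{equation}\label{eq:planted}
J=\sqrt N\,\mathbf c_x+(1-T_xT_x^*-\Pi_x)\,\Xi ,
\end{equation}
where $\Xi$ is standard Gaussian and $\Pi_x$ is a projection of rank two. We call $\PP_{q,\epsilon}$ the law of $(\sigma,J)$ when $x$ is uniform and $J$ is given by \eqref{eq:planted}.

The Gaussian cost of \eqref{eq:cond} is $NC(1)/2$. From $K\xi(1)=B-Aq^{2p-2}$ one gets $(1+X)\xi(1)-1=q^2Y/(KB)$, and hence
\begin{equation}\label{eq:C1}
C(1)=\frac{(1+X)E^2-2ER+\xi(1)R^2}{(1+X)\xi(1)-1}=2\big(\epsilon_0^2U_0+\epsilon_0\epsilon\,U+\epsilon^2U_1\big).
\end{equation}

The Kac-Rice formula \cite[Ch.~6]{AW} expresses the mean of $\sum_{\sigma\ {\rm stationary}}F(\sigma,J)$, for measurable $F\ge0$, as an integral over $\sigma$. The integrand is the density of the gradient at zero times the conditional mean of $|\det\cH|\,F$. Up to factors $e^{o(N)}$, the volume at overlap $q$ is $[2\pi e(1-q^2)/N]^{N/2}$, and the density of $\nabla h(\sigma)$ at $\sqrt{2N}p\epsilon\,\sigma$ is $(2\pi pB)^{-N/2}e^{-NC(1)/2}$. Therefore
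\begin{equation}\label{eq:KR}
\E_0\sum_{\sigma\ne\pm\sigma^0\ {\rm stationary}}F=\int dq\,d\epsilon\;e^{\frac N2[1+\log X-C(1)]+o(N)}\;\E_{q,\epsilon}\Big[\Big|\det\frac{\cH}{s\sqrt N}\Big|\,F\Big].
\end{equation}
At $q=0$ the vectors $\nabla h(\sigma)$ and $\nabla h(\sigma^0)$ are independent, so the conditional covariance of $\nabla h(\sigma)$ is nondegenerate there too. The law $\PP_{q,\epsilon}$ and the value \eqref{eq:C1} thus extend continuously to $q=0$, and the error $o(N)$ is locally uniform in $(q,\epsilon,\epsilon_0)$ for $|q|<1$.

\subsection{Statistics of the Hessian and annealed complexity}\label{sec:Hess}

\subsubsection{The isolated eigenvalue}

\noindent
We have $\cH/\sqrt N=M-\sqrt2p\epsilon$, where $\sqrt NM$ is the restriction of $\nabla^2h(\sigma)$ to the tangent space. Let $e$ be the unit tangent vector pointing to $\sigma^0$, and let $i,j$ label the directions orthogonal to both points. Differentiating the covariance shows that under $\PP_{q,\epsilon}$ the matrix $M$ has three independent blocks.
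\begin{itemize}
\item The block $(M_{ij})$ is uncorrelated with both gradients. It is a GOE matrix with off-diagonal variance $s^2/N$.
\item The entry $\sqrt NM_{ie}$ has variance $s^2$ before conditioning. It is correlated only with $\partial_ih(\sigma^0)$, with covariance $s^2q^{p-2}\sqrt{1-q^2}$, and the latter has variance $pB$ given $\partial_ih(\sigma)$. After conditioning, these entries are independent and centered, with variance $\Delta^2$. We have $\Delta^2>0$, because $B/A$ is the average of $1,q^2,\dots,q^{2p-4}$.
\item The entry $M_{ee}$ has variance $O(1/N)$. Using \eqref{eq:expand} and \eqref{eq:planted} with the two points exchanged, its mean is $\sqrt2\,s\,c_2$ with $\epsilon$ and $\epsilon_0$ exchanged. By \eqref{eq:ab} this is $\mu$.
\end{itemize}
By interlacing, the bulk of $M$ is the semicircle of radius $2s$, and its second smallest eigenvalue tends to $-2s$. Let $\mathcal G$ be the Stieltjes transform of this semicircle. Schur's formula gives, away from $[-2s,2s]$,
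\begin{equation*}
\big[e\cdot(z-M)^{-1}e\big]^{-1}\longrightarrow z-\mu-\Delta^2\mathcal G(z)
\end{equation*}
in probability. On $z<-2s$ we have $z=s^2\mathcal G+1/\mathcal G$ with $-1/s<\mathcal G<0$, and the limit above increases from $-\infty$ to $\Delta^2/s-2s-\mu$. It has a zero exactly when this number is positive. At the zero, $\mathcal G$ is the root of smaller modulus of $(s^2-\Delta^2)\mathcal G^2-\mu\mathcal G+1=0$, which gives \eqref{eq:lambda}. The squared projection of the eigenvector on $e$ tends to the residue $1/(1-\Delta^2\mathcal G'(z))>0$.

The eigenvalues of $M$ are $O(N^{-1/2})$-Lipschitz functions of standard Gaussian variables. So are $N^{-1}{\rm tr}\,\varphi(M)$ and $e\cdot\varphi(M)e$, for Lipschitz $\varphi$. Hence a deviation of fixed size from any of these limits has $\PP_{q,\epsilon}$-probability at most $e^{-c_1N}$, locally uniformly in the parameters.

\subsubsection{The determinant}

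\noindent
Let $\Omega(\epsilon)$ be the integral of $\log|\lambda|$ against the limiting spectral law of $\cH/(s\sqrt N)$. It is continuous on $\mathbb R$. For $\epsilon\le\ethr$ it equals $\chi^2/2-\log\chi$, where $\chi=|\ethr|/(\tilde z-\epsilon)\le1$ solves $\chi+1/\chi=2\epsilon/\ethr$. For $\theta>0$, the sum of $\log\max(|\lambda|,\theta)$ over the eigenvalues has a Lipschitz constant independent of $N$. Concentration, followed by $\theta\to0$, gives
\begin{equation}\label{eq:det}
\E_{q,\epsilon}\big|\det(\cH/s\sqrt N)\big|^2\le e^{2N\Omega+o(N)} .
\end{equation}
Conversely, when the spectrum stays away from zero, the convergence of the bulk gives $|\det(\cH/s\sqrt N)|\ge e^{N\Omega-o(N)}$ with probability tending to one.

The exponent in \eqref{eq:KR} is thus $\frac12[1+\log X-C(1)]+\Omega$. For $\epsilon\le\ethr$ it equals $\Sigma$, by \eqref{eq:C1} and the identities
\begin{equation*}
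\frac{X}{\chi^2}=\frac p2(\tilde z-\epsilon)^2\,\frac{1-q^2}B,\qquad 1+\chi^2=\frac{p(\epsilon^2+\epsilon\tilde z)}{p-1}.
\end{equation*}
Since $R^2=X(\chi+1/\chi)^2$, we can also write
\begin{equation}\label{eq:var}
2\Sigma=\min_{d\ge X}\Big[\log d+\frac{R^2}{X+d}\Big]-C(1).
\end{equation}
Indeed, the derivative in $d$ has the sign of $\sqrt d+X/\sqrt d-|R|$, which increases on $d\ge X$ and vanishes at $d=X/\chi^2$.

\subsection{Sign of the potential}\label{sec:sign}

\noindent
The entropy of the planted law will be controlled by the difference of the two functions
\begin{equation}\label{eq:WL}
W_t(r)=C(r)-\frac{t\,R(r)^2}{D_t+t\rho'},\qquad \Lambda_t(r)=\log D_t-r+t\rho,\qquad\text{where } D_t=\frac{1-t\rho}{1-r},
\end{equation}
for $0\le r<1$ and $0\le t\le1$. Both vanish at $r=0$. We drop the index when $t=1$, in which case they extend smoothly to $r=1$.

\medskip\noindent
{\bf Lemma 1.} {\it Let $0<|q|<1$. Then $\Lambda$ is convex. If $\epsilon\le\ethr$ and $\Sigma\ge0$, then $W\le\Lambda$ on $[0,1]$, and $\sup_r(W_t-\Lambda_t)\to0$ as $t\to1$.}

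\subsubsection{Monotonicity and convexity}

\noindent
Let $S(u)=1+u+\dots+u^{p-2}$ and $\zeta_0=q^2$. By \eqref{eq:rho},
\begin{equation}\label{eq:three}
D=\frac{S(\zeta)}{S(\zeta_0)},\qquad \nu:=\frac{r\rho'}\rho=\frac{S(1)}{S(\zeta_0/\zeta)},\qquad \omega:=\frac{rD}\rho=\frac{S(1/\zeta)}{S(\zeta_0/\zeta)} .
\end{equation}
Both $D$ and $\nu$ increase strictly from $1$ to $X$. Since $\log S(u)$ is convex in $\log u$, we have $D\le\nu$, and $\omega$ decreases to $X>1$. We will also use $D-1=\rho(\omega-1)$.

Since $\rho''$ is nondecreasing, $0\le(1-r)\rho''\le2(D-\rho')$. Moreover $\rho D\le D$ and $\rho D\le\rho\nu\le\rho'$. Hence
\begin{equation*}
(1-\rho)^2\Lambda''=D^2-\rho'^2-\rho D(1-r)\rho''\ge(D-\rho')(D+\rho'-2\rho D)\ge0 .
\end{equation*}

\subsubsection{The inequality $W\le\Lambda$}

\noindent
Expanding the square shows that, for $r>0$,
\begin{equation*}
W=\min_\kappa\Big[\sum_j(c_j-\kappa j\gamma_j)^2r^j+\kappa^2r(D-1)\Big],\qquad\text{attained at }\ \kappa=\frac{R(r)}{r(D+\rho')}=\frac{a+b(1+\nu)}{\nu+\omega}.
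\end{equation*}
The minimizer satisfies $\sum_jj\gamma_j(c_j-\kappa j\gamma_j)r^{j-1}=\kappa(D-1)$. Differentiating at fixed $\kappa$ and using Cauchy-Schwarz, we get
\begin{equation*}
W'\ge\kappa^2\Big[\frac{(D-1)^2}\rho+D-1+rD'\Big]=\omega\kappa^2\Lambda',\qquad \Lambda'=D-1+\frac{rD'}{\omega}>0 .
\end{equation*}
So $\omega\kappa^2\le1$ at any interior maximum of $W-\Lambda$.

Next define
\begin{equation*}
\psi=\log D+\frac1D-1,\qquad G=\frac{(D-1)^2}D-a^2r\rho=r\rho\Big[\frac{(\omega-1)^2}\omega-a^2\Big],\qquad F_y=\psi-a^2\xi-\frac{G}{1+y}.
\end{equation*}
Completing the square in $b$ gives $C(r)=a^2\xi+\frac{r\rho}{1+\nu}[(\nu+\omega)^2\kappa^2-a^2]$. Also $W=C(r)-r\rho(\nu+\omega)\kappa^2$. Together these yield
\begin{equation}\label{eq:identity}
\Lambda-W=F_\nu+\frac{r(D-1)(\nu+\omega)}{\omega(1+\nu)}\,(1-\omega\kappa^2).
\end{equation}
At $r=1$, the choice $d=X$ in \eqref{eq:var} gives $\Lambda-W\ge2\Sigma\ge0$. There we also have $\omega\kappa^2=R^2/4X\ge1$, because $\epsilon\le\ethr$. Hence $F_X(1)\ge0$. As $W\le\Lambda$ at both endpoints and $\omega\kappa^2\le1$ at interior maxima, it remains to show that $F_\nu\ge0$ on $(0,1)$.

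For constant $y$,
\begin{equation}\label{eq:Fprime}
(1+y)F_y'=\psi'\,(y-D)-a^2\rho\,(y-\nu).
\end{equation}
If $G(r)\ge0$, then $G\ge0$ on $[0,r]$, since $\omega>1$ is decreasing. On this interval
\begin{equation*}
\frac{d}{dr}F_\nu=\frac{\psi'(\nu-D)}{1+\nu}+\frac{\nu'G}{(1+\nu)^2}\ge0 ,
\end{equation*}
so $F_\nu(r)\ge F_\nu(0)=0$.

If $G(r)<0$, then $F_\nu(r)\ge F_X(r)$, since $\nu\le X$. By \eqref{eq:Fprime}, $F_X'$ has the sign of $\mathcal R-a^2$, where
\begin{equation*}
\mathcal R=\frac{D'(D-1)(X-D)}{D^2\rho\,(X-\nu)} .
\end{equation*}
We show next that $\mathcal R$ is nonincreasing. Then $F_X$ attains its minimum at an endpoint, and $F_X\ge\min\{F_X(0),F_X(1)\}=0$, as required.

\subsubsection{The ratio $\mathcal R$ is nonincreasing}

\noindent
Let $k=p-3$ and $P(u,v,w)=\sum_{i+j+l=k}u^iv^jw^l$, so that $S(u)-S(v)=(u-v)P(u,v,1)$. By \eqref{eq:three}, up to a positive constant,
\begin{equation*}
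\mathcal R=\frac{P(\zeta,\zeta,1)\,P(\zeta,\zeta_0,1)\,P(\zeta,1,1)}{S(\zeta)^2\,\zeta^k\,P(\zeta_0/\zeta,\zeta_0,1)} .
\end{equation*}
Let $n(u;v,w)=u\,\partial_u\log P$ be the mean of $i$ under the weights $u^iv^jw^l$. It is symmetric in $(v,w)$ and unchanged by a common rescaling of its arguments. Thus
\begin{equation*}
\zeta\partial_\zeta\log\mathcal R=\Big[n(\zeta;\zeta,1)+n(\zeta;\zeta_0,1)-\frac{2\zeta S'(\zeta)}{S(\zeta)}\Big]+\Big[n(1;1,1/\zeta)+n(1;\zeta,\zeta/\zeta_0)+n(\zeta;1,1)-k\Big].
\end{equation*}
The mean of a geometric law truncated to $\{0,\dots,m\}$ increases with $m$. Conditioning on $j$ therefore gives $n(\zeta;v,1)\le\zeta S'(\zeta)/S(\zeta)$, so the first bracket is at most zero. Conditioning on $l$ shows that $n$ is nonincreasing in $w$, because raising $w$ makes $l$ stochastically larger. The second bracket is then at most $n(1;1,\zeta)+n(1;\zeta,1)+n(\zeta;1,1)-k$, which is zero since $i+j+l=k$.

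\subsubsection{The limit $t\to1$}

\noindent
Take any sequence with $t\to1$ and $r\to\bar r$. If $\bar r<1$, then $W_t(r)-\Lambda_t(r)\to W(\bar r)-\Lambda(\bar r)\le0$. If $\bar r=1$, then $d=D_t(r)\ge X-o(1)$, and \eqref{eq:var} gives
\begin{equation*}
W_t(r)-\Lambda_t(r)=C(1)-\frac{R^2}{X+d}-\log d+o(1)\le-2\Sigma+o(1).
\end{equation*}
This completes the proof of Lemma 1.

\subsection{Entropy of the planted law}\label{sec:entropy}

\noindent
For $0\le t,\alpha<1$ we soften \eqref{eq:planted} to
\begin{equation}\label{eq:soft}
J=\alpha\sqrt N\,\mathbf c_x+(1-t\,T_xT_x^*)^{1/2}\,\Xi ,
\end{equation}
with $x$ uniform. Let $\mathbb Q_{t,\alpha}$ be the law of $J$ alone, and let ${\rm KL}$ denote relative entropy.

\medskip\noindent
{\bf Lemma 2.} {\it For $0<|q|<1$, \ $\limsup_N N^{-1}{\rm KL}(\mathbb Q_{t,\alpha}\|\PP_0)\le\frac12\sup_r(W_t-\Lambda_t)$.}

\subsubsection{The interpolation}

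\noindent
Add an observation $z=\sqrt{\beta N}\,x+\Xi'$, with $\beta\ge0$ and independent standard Gaussian noise $\Xi'$. Let $\ell_x$ be the density of $(J,z)$ given $x$ with respect to the standard Gaussian law, and set
\begin{equation*}
Z=\int\ell_x\,dx,\qquad f(t,\alpha,\beta)=N^{-1}\E\log Z,
\end{equation*}
where $dx$ is the uniform probability and $\E$ is the joint law of $(x,J,z)$. We must bound $f(t,\alpha,0)$. We have $\nabla_J\log\ell_x=\sqrt N\mathbf u_x$, where
\begin{equation*}
\mathbf u_x=\alpha\mathbf c_x+t\,T_xw_x,\qquad w_x=-\frac{T_x^*J}{(1-t)\sqrt N}\perp x .
\end{equation*}
Let $\langle\cdot\rangle$ average over independent samples $x_1,x_2,x_3$ from the posterior $\ell_x\,dx/Z$. We write $r_{12}=x_1\cdot x_2$, $w_1=w_{x_1}$, and so on. By Bayes' rule, the planted $x$ can be treated as one of these samples. In particular, under $\E\langle\cdot\rangle$ and given $x_1$, the vector $w_1$ is an isotropic Gaussian in $x_1^\perp$, and $|w_1|^2\to1/(1-t)$ with all its moments. For $v\perp x_1$ and $i=2,3$,
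\begin{equation}\label{eq:inner}
\begin{split}
\mathbf u_i\cdot T_1v&=\big[\alpha R(r_{1i})+t\rho'(r_{1i})\,w_i\cdot x_1\big]\,v\cdot x_i+t\rho(r_{1i})\,v\cdot w_i,\\
\mathbf u_2\cdot\mathbf c_1&=\alpha C(r_{12})+tR(r_{12})\,w_2\cdot x_1 .
\end{split}
\end{equation}
Since $Z$ is a probability density, its explicit dependence on $t$ and $\alpha$ does not contribute to the derivatives of $f$. By \eqref{eq:soft}, $\partial_tJ=\frac12\sqrt N\,T_xw_x$ and $\partial_\alpha J=\sqrt N\mathbf c_x$. Hence
\begin{equation}\label{eq:deriv}
\partial_tf=\tfrac12\E\langle\mathbf u_2\cdot T_1w_1\rangle,\qquad \partial_\alpha f=\E\langle\mathbf u_2\cdot\mathbf c_1\rangle .
\end{equation}
Let $m$ and $\Gamma$ be the posterior mean and covariance of $x$. The standard identities for a Gaussian channel \cite{GSV,PP} read
\begin{equation}\label{eq:immse}
\partial_\beta f=\frac r2,\quad\text{where } r:=\E|m|^2,\qquad \partial_\beta^2f=\frac N2\,\E\,{\rm tr}\,\Gamma^2 .
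\end{equation}

We claim that at any point where, for a constant $L$,
\begin{equation}\label{eq:contact}
f(t,\alpha,\beta+\theta)\le f(t,\alpha,\beta)+\theta r/2+L\theta^2\qquad\text{for all }\theta\ge0,
\end{equation}
the derivatives \eqref{eq:deriv} are determined by $r$:
\begin{equation}\label{eq:HJ}
\partial_\alpha f=\alpha W_t(r)+o(1),\qquad\text{and, if }\alpha=0,\qquad \partial_tf=-\tfrac12\partial_t\Lambda_t(r)+o(1).
\end{equation}
The errors are uniform for $L$ and $\beta$ bounded and $t$ bounded away from $1$. The next two subsections prove this claim.

\subsubsection{Concentration of the overlap}

\noindent
Given $x$, the pair $(J,z)$ is Gaussian with covariance at most the identity. By rotation invariance, $\E[\log Z\,|\,x]$ is constant. The Poincar\'e inequality thus gives ${\rm Var}\log Z\le N\,\E\langle|\mathbf u_1|^2\rangle+N\beta=O(N)$.

Raising $\beta$ by $\theta\le1$ amounts to making a further observation $z'=\sqrt{\theta N}x+\Xi''$, which changes $Z$ into $Z'$. Let $I=N^{-1}\E[\log(Z'/Z)\,|\,J,z]$. Then $NI$ is the relative entropy of the conditional law of $z'$ with respect to the standard Gaussian. This is at least half the squared norm of the mean, so $I\ge\theta|m|^2/2$. On the other hand, ${\rm Var}\,I=O(1/N)$, and $\E I\le\theta r/2+L\theta^2$ by \eqref{eq:contact}. Therefore
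\begin{equation*}
\E\big||m|^2-r\big|=2\,\E(|m|^2-r)_+\le4L\theta+O\big(\theta^{-1}N^{-1/2}\big),
\end{equation*}
which tends to zero for $\theta=N^{-1/4}$.

Equations \eqref{eq:immse} and \eqref{eq:contact} also give $\E\,{\rm tr}\,\Gamma^2\le4L/N$. Now
\begin{equation*}
\langle(r_{12}-|m|^2)^2\rangle={\rm tr}\,\Gamma^2+2\,m\cdot\Gamma m,\qquad \langle(w_1\cdot(x_2-m))^2\rangle=\langle w_1\cdot\Gamma w_1\rangle .
\end{equation*}
All the moments involved are bounded. So, for $i\ne j$, we may replace $r_{ij}$ by $r$ and $w_i\cdot x_j$ by $y_i:=w_i\cdot m$ in the averages below, with error $o(1)$.

\subsubsection{Two integrations by parts}

\noindent
The average $\E\langle\cdot\rangle$ of a function of $(x_1,x_2,J)$ is a standard Gaussian integral with weight $\ell_{x_1}\ell_{x_2}/Z$. Let $v(x_1,x_2,J)$ be orthogonal to $x_1$ and polynomial in $J$. Then $(J-\sqrt N\mathbf u_1)\cdot T_1v=-\sqrt N\,w_1\cdot v$, and integration by parts in $J$ gives
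\begin{equation}\label{eq:ibp}
\E\big\langle w_1\cdot v+(\mathbf u_2-\mathbf u_3)\cdot T_1v+N^{-1/2}\,{\rm div}_J(T_1v)\big\rangle=0 .
\end{equation}
Below, $\rho$, $\rho'$ and $D_t$ are evaluated at $r$.

First let $\bar y=-\alpha R(r)/(D_t+t\rho')$, and take $v=(w_1\cdot x_2-\bar y)(x_2-r_{12}x_1)$. The divergence term is $O(1/N)$. Using \eqref{eq:inner} and averaging over $x_2$ and $x_3$, we find
\begin{equation*}
\E\Big\langle(y_1-\bar y)\Big(y_1+\alpha(1-r)R(r)+t\big[(1-r)\rho'-\rho\big]\langle y_1\rangle\Big)\Big\rangle=o(1).
\end{equation*}
By the choice of $\bar y$, this reads
\begin{equation*}
\E\langle(y_1-\bar y)^2\rangle+t\big[(1-r)\rho'-\rho\big]\,\E\langle y_1-\bar y\rangle^2=o(1).
\end{equation*}
The coefficient of the second term is at least $-t>-1$. Hence $\E\langle(y_1-\bar y)^2\rangle\to0$. Then \eqref{eq:inner} and \eqref{eq:deriv} give $\partial_\alpha f=\alpha C(r)+tR(r)\bar y+o(1)$, which is the first half of \eqref{eq:HJ}.

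Next let $\alpha=0$, so that $\bar y=0$, and take $v=w_2-(w_2\cdot x_1)x_1$. Since ${\rm tr}(T_2^*T_1)=N\rho(r_{12})+O(1)$, the divergence term contributes $-\rho/(1-t)+o(1)$. With $g=\E\langle w_1\cdot w_2\rangle$, Eq.~\eqref{eq:ibp} becomes
\begin{equation*}
g+t\rho\Big(\frac1{1-t}-g\Big)-\frac\rho{1-t}=o(1),\qquad\text{so}\qquad g=\frac{\rho}{1-t\rho}+o(1).
\end{equation*}
By \eqref{eq:deriv}, $\partial_tf=\frac12t\rho g+o(1)$. As $\partial_t\Lambda_t=-t\rho^2/(1-t\rho)$, this is the second half of \eqref{eq:HJ}.

\subsubsection{Comparison with an explicit function}

\noindent
We have $\Lambda_t=\sum_{k\ge2}(r^k-t^k\rho^k)/k$, and each $\rho^k$ is increasing and convex. Since $\Lambda_1$ is convex by Lemma 1,
\begin{equation*}
\Lambda_t''\ge(1-t^2)\Lambda_0''+t^2\Lambda_1''\ge1-t^2 .
\end{equation*}
Moreover $\Lambda_t'$ increases from $0$ to $\infty$, and $\Lambda_t'\le1/(1-r)$. Define
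\begin{equation*}
\phi(t,\alpha,\beta)=\tfrac12\max_{0\le r'<1}\big[\beta r'-(1-\alpha^2)\Lambda_t(r')\big]\ge0 .
\end{equation*}
The maximizer $r_*$ solves $\beta=(1-\alpha^2)\Lambda_t'(r_*)$, so $\beta(1-r_*)\le1$. We have $\partial_\beta\phi=r_*/2$, and $\partial_\beta^2\phi$ is bounded as long as $t$ and $\alpha$ stay away from $1$.

Start from $t=\alpha=0$. Raise first $t$, and then $\alpha$, to their final values. For fixed $\eta>0$, follow along this path the quantity
\begin{equation*}
\mathcal M=\max_{\beta\ge0}\,\big[f-\phi-\eta\beta^2\big].
\end{equation*}
The maximum exists because $\partial_\beta f\le1/2$. At a maximizer, $r=r_*+4\eta\beta$. This holds also if $\beta=0$, since then $0\le r\le r_*=0$. From $4\eta\beta\le1-r_*$ and $\beta(1-r_*)\le1$ we get
\begin{equation*}
\beta\le\frac1{2\sqrt\eta},\qquad 0\le r-r_*\le2\sqrt\eta .
\end{equation*}
Maximality gives \eqref{eq:contact}, with $L$ independent of $N$, so \eqref{eq:HJ} applies at every maximizer.

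At $t=\alpha=0$ we have $Z=\int e^{\sqrt{\beta N}z\cdot x-\beta N/2}dx$ and $|z|^2/N\to1+\beta$. Laplace's method gives, locally uniformly in $\beta$,
\begin{equation*}
f\to\max_{|u|<1}\Big[u\sqrt{\beta(1+\beta)}+\tfrac12\log(1-u^2)\Big]-\frac\beta2=\frac{\beta-\log(1+\beta)}2=\phi .
\end{equation*}
So $\mathcal M=o(1)$ at the start. Along the path $\mathcal M$ is Lipschitz, and almost everywhere its derivative is that of $f-\phi$ at a maximizer. On the two legs we get, respectively,
\begin{equation*}
\partial_t\mathcal M=\tfrac12\big[\partial_t\Lambda_t(r_*)-\partial_t\Lambda_t(r)\big]+o(1),\qquad
\partial_\alpha\mathcal M=\alpha\big[W_t(r)-\Lambda_t(r_*)\big]+o(1).
\end{equation*}
For $t$ bounded away from $1$, the functions $\partial_t\Lambda_t$ and $W_t$ are uniformly Lipschitz in $r$. Integrating, and using $\phi=0$ at $\beta=0$, we obtain
\begin{equation*}
f(t,\alpha,0)\le\mathcal M\le\tfrac12\sup_r(W_t-\Lambda_t)+O(\sqrt\eta)+o(1).
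\end{equation*}
Letting $N\to\infty$ and then $\eta\to0$ proves Lemma 2.

\subsection{Equivalence of quenched and annealed complexities}\label{sec:end}

\subsubsection{Lower bound}

\noindent
Let $\Sigma>0$, and fix any $\delta,\eta>0$. We show that $\cN\ge n_*:=e^{N(\Sigma-3\eta)}$, except with exponentially small probability.

Since $\Sigma$ is continuous, we may move $(q,\epsilon)$ slightly and shrink the window. We can therefore assume that $q\ne0$, that $\epsilon<\ethr$, and that $\lambda_0\ne0$ if it exists. Indeed, $\lambda_0=0$ means $\Delta^2\mathcal G(\sqrt2p\epsilon)=\sqrt2p\epsilon-\mu$. For fixed $q$ this has at most two solutions $\epsilon$, because the left side is strictly concave and the right side is affine. The limiting spectrum of $\cH/\sqrt N$ then avoids some interval $[-2\varrho,2\varrho]$.

Call a stationary point \emph{good} if it lies in the window of half-width $\delta/2$ and $\cH/\sqrt N$ has no eigenvalue in $[-\varrho,\varrho]$. Let $\cN_g$ be the number of good points. Let $\mathcal A$ be the set of $J$ such that $\cN_g\ge n_*$ and the first three derivatives of $h/\sqrt N$ have operator norm at most a large constant $L'$ on the unit ball. By \eqref{eq:expand} and Cauchy-Schwarz, moving $J$ by $\theta\sqrt N$, or $\epsilon_0$ by $\theta$, changes $h/\sqrt N$ and these derivatives by $O(\theta)$.

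\emph{The planted landscape is in $\mathcal A$.} Trivially, $\E_0[\cN_g;\,\cN_g<n_*]\le n_*$. Apply \eqref{eq:KR} to the left side, keeping only parameters within $1/N$ of $(q,\epsilon)$. For some such $(q_N,\epsilon_N)$ we get
\begin{equation*}
\PP_{q_N,\epsilon_N}\Big(\sigma\text{ is good},\ \ |\det(\cH/s\sqrt N)|\ge e^{N(\Omega-\eta)},\ \ \cN_g<n_*\Big)\le e^{-2\eta N+o(N)} .
\end{equation*}
By Sec.~\ref{sec:Hess}, the first two events have probability tending to one. So does the bound on the derivatives: it holds for standard Gaussian tensors by the usual net argument, and \eqref{eq:planted} differs from $\Xi$ by $O(\sqrt N)$. Hence $\PP_{q_N,\epsilon_N}(\mathcal A)\to1$.

\emph{A typical landscape is close to $\mathcal A$.} Use the same $x$ and $\Xi$ in \eqref{eq:planted}, at $(q_N,\epsilon_N)$, and in \eqref{eq:soft}, at $(q,\epsilon)$. The coefficients $\gamma_j$ and $c_j$ are continuous in the parameters. So, with probability tending to one, the two vectors differ by at most
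\begin{equation*}
\big[(1-\alpha)\sqrt{C(1)}+\sqrt{1-t}+o(1)\big]\sqrt N .
\end{equation*}
Fix $\theta>0$, and let $\mathcal B=\{J:{\rm dist}(J,\mathcal A)\le\theta\sqrt N\}$. For $t$ and $\alpha$ close enough to $1$, we have $\mathbb Q_{t,\alpha}(\mathcal B)\to1$. By Lemmas 1 and 2, we also have ${\rm KL}(\mathbb Q_{t,\alpha}\|\PP_0)\le\theta^2N/4$ for large $N$. The entropy inequality
\begin{equation*}
\mathbb Q(\mathcal B)\log\frac1{\PP_0(\mathcal B)}\le{\rm KL}(\mathbb Q\|\PP_0)+\log2
\end{equation*}
then gives $\PP_0(\mathcal B)\ge e^{-\theta^2N/3}$. Under $\PP_0$, the $1$-Lipschitz function ${\rm dist}(J,\mathcal A)$ deviates from its mean by $\theta\sqrt N$ in a given direction with probability at most $e^{-\theta^2N/2}$. Its mean is therefore at most $2\theta\sqrt N$, and
\begin{equation}\label{eq:close}
\PP_0\big({\rm dist}(J,\mathcal A)\le3\theta\sqrt N\big)\ge1-e^{-\theta^2N/2}.
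\end{equation}

\emph{Good points survive.} Take a landscape in $\mathcal A$. By the inverse function theorem, its good points are separated by a distance depending only on $\varrho$ and $L'$. For the same reason, if $\theta$ is small in terms of $\varrho$ and $L'$, any $O(\theta)$ perturbation of $h/\sqrt N$ in $C^2$ has a stationary point within $O(\theta/\varrho)$ of each good point. For $\theta$ small enough, independently of $N$, these points are distinct and lie in the window of half-width $\delta$. Thus $\cN\ge n_*$ on the event \eqref{eq:close}, and this remains true if $\epsilon_0$ is changed by at most $\theta$.

\subsubsection{Upper bound and typical Hessians}

\noindent
By \eqref{eq:KR} and \eqref{eq:det}, $\E_0\cN\le e^{N(\Sigma+o_\delta(1))}$ for large $N$, where $o_\delta(1)\to0$ as $\delta\to0$. Markov's inequality completes the proof of (i). Together with (i), the bound $\E_0\log\max(1,\cN)\le\log(1+\E_0\cN)$ gives the convergence of the averaged logarithm.

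By \eqref{eq:KR}, \eqref{eq:det} and Cauchy-Schwarz, the mean number of counted points whose Hessian violates (ii) is at most $e^{N(\Sigma+o_\delta(1)-c_1/2)}$. Here $c_1$ comes from Sec.~\ref{sec:Hess} and does not depend on $\delta$. Markov's inequality and the lower bound, used with accuracy $c_1/8$, prove (ii). These upper bounds, like the lower bound, are uniform under small changes of $\epsilon_0$.

\subsubsection{Average over the reference minimum}

\noindent
Let $\Sigma_0(\epsilon)$ be the value of \eqref{eq:Sigma} at $q=0$. We use the following known facts about the unconstrained landscape, for $\egs<\epsilon<\ethr$. The mean number of stationary points below $\epsilon$ is $e^{N\Sigma_0(\epsilon)+o(N)}$, with $\Sigma_0$ strictly increasing, and points other than minima contribute an exponentially small part of it \cite{ABC}. The ratio of this number to its mean tends to one in probability \cite{Subag}. Hence, for $\egs\le\epsilon_0\le\ethr$ and with probability tending to one, there are at least $e^{N(\Sigma_0(\epsilon_0)-o_{\delta_0}(1))}$ minima with energy density within $\delta_0$ of $\epsilon_0$.

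Now apply the Kac-Rice formula to $\sigma^0$ itself. By Cauchy-Schwarz and the uniformity in $\epsilon_0$ noted above, the mean number of stationary points in this window around which (i) or (ii) fails is at most $e^{N(\Sigma_0(\epsilon_0)+o_{\delta_0}(1)-c/2)}$. For small $\delta_0$, Markov's inequality shows that they form an exponentially small fraction of the minima, with probability tending to one. This proves the last statement of the theorem.

\begin{thebibliography}{99}
\bibitem{KD} J. Kent-Dobias, When is the average number of saddle points typical?, arXiv:2306.12752.
\bibitem{CS} A. Crisanti and H.-J. Sommers, Thouless-Anderson-Palmer approach to the spherical $p$-spin spin glass model, \emph{J. Phys. I} {\bf 5} (1995) 805.
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y, Random matrices and complexity of spin glasses, \emph{Comm. Pure Appl. Math.} {\bf 66} (2013) 165.
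\bibitem{Subag} E. Subag, The complexity of spherical $p$-spin models: a second moment approach, \emph{Ann. Probab.} {\bf 45} (2017) 3385.
\bibitem{CGP} A. Cavagna, I. Giardina and G. Parisi, An investigation of the hidden structure of states in a mean-field spin-glass model, \emph{J. Phys. A} {\bf 30} (1997) 7021.
\bibitem{RBC} V. Ros, G. Biroli and C. Cammarota, Complexity of energy barriers in mean-field glassy systems, arXiv:1809.05440.
\bibitem{PRR} A. Pacco, A. Rosso and V. Ros, Triplets of local minima in a high-dimensional random landscape: correlations, clustering, and memoryless activated jumps, arXiv:2410.18010.
\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni, Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime, \emph{Comm. Pure Appl. Math.} {\bf 73} (2020) 1732.
\bibitem{HS} B. Huang and M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.
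\bibitem{Review} E. Subag, Geometry of spherical spin glasses, arXiv:2601.15966.
\bibitem{SubagGibbs} E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, \emph{Invent. Math.} {\bf 210} (2017) 135.
\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, \emph{Proc. 49th IEEE FOCS} (2008) 793.
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, Information-theoretic thresholds from the cavity method, \emph{Adv. Math.} {\bf 333} (2018) 694.
\bibitem{Mourrat} J.-C. Mourrat, Hamilton-Jacobi equations for mean-field disordered systems, arXiv:1811.01432.
\bibitem{HS2} B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press (2010).
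\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley (2009).
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inf. Theory} {\bf 51} (2005) 1261.
\bibitem{PP} M. Payar\'o and D. P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, \emph{IEEE Trans. Inf. Theory} {\bf 55} (2009) 3613.
\end{thebibliography}
\end{document}
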